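# Beyond Duopoly: Binding Coalitions of Farsighted Providers in Constant Sum Queueing Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Singhal, Kavitha and Nair showed that when Erlang-B providers pool servers and compete for a fixed market, the configurations that survive pessimistic blocking are essentially duopolies. We determine the market structure that emerges in the same game when coalitions form one after another, agreements are binding, and providers foresee the response of their rivals. Suppose that $n$ providers have capacities within a factor $\sqrt n$ of each other and share revenue in proportion to capacity. We prove that the number of firms is $\log_2\ln(2W)$ up to an absolute additive constant, where $W=\min\{n,1/(1-\rho)^+\}$ and $\rho$ is the load per server. This holds at every load and under every tie-breaking rule. Firm sizes decay doubly exponentially in the order of formation. For identical providers, we derive the same outcome from patient bargaining with vetoes and transfers, and we show that it is exactly a duopoly when $n\ge3$ and $\rho$ is below an absolute constant.

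## I. Introduction

A large pool of servers handles random demand better than several small ones [1]. If each provider has captive customers, this effect typically supports the grand coalition (see [2] and its references). If customers can move to whoever serves them best, pooling also becomes a way of taking market share from rivals. The basic question is then how many firms such a market contains, and how large they are.

Singhal, Kavitha and Nair [3] introduced a model for this question. Each coalition runs an Erlang-B loss system, and a fixed stream of customers splits so as to equalize blocking probabilities. They showed that, under each of three blocking rules, no configuration with three or more coalitions is stable, and that the grand coalition is stable only in a corner case. This leaves duopolies, a conclusion developed further in [4].

In that analysis, agreements can be reopened at any time, and a deviating group expects the worst possible arrangement of outsiders. Mergers of physical capacity, however, are often hard to undo, and a firm planning one will try to predict what its rivals do next. The standard theory for this situation is the sequential coalition formation of Bloch [5] and of Ray and Vohra [6]. It has been solved for Cournot cartels [5], [6] and for public goods [7], where payoffs have closed forms. Here payoffs are defined only implicitly, and each decision depends on the sizes of all earlier coalitions. To our knowledge, the sequential game has not been analysed for competing loss systems.

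Foresight introduces an incentive that pessimism hides. A coalition benefits when its rivals are fragmented. It may therefore exclude just enough providers that they, in turn, prefer to exclude some of their own number. We determine the length of this cascade. The paper makes four contributions.

1. For providers of comparable size who share revenue proportionally, we determine the number of firms up to an absolute additive constant, simultaneously for all market sizes and loads. It is unbounded in large markets that are close to or above critical load.

2. Under the same assumptions, we show that the $i$-th firm holds a fraction $\exp(-\Theta(2^i))$ of the servers, apart from boundedly many final firms, which may be smaller. We also quantify the idle capacity caused by this fragmentation.

3. For identical, patient providers, we show that this outcome arises in every symmetric stationary equilibrium of a bargaining game with vetoes and transfers, and that such an equilibrium exists.

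4. For $n\ge3$ identical providers, we recover the duopoly prediction below a load threshold independent of $n$. We also solve the game exactly in heavy traffic, under a no-ties condition. There, eight providers already form three firms.

These results use a different solution concept from [3] and do not contradict its theorems. They show when its prediction survives commitment and foresight.

## II. Model and Preliminaries

### A. System model

There are $n$ providers with $N_1\ge\dots\ge N_n\ge1$ identical servers. Write $N_C=\sum_{j\in C}N_j$ for a coalition $C$, and $N$ for the total. Jobs of unit mean size arrive as a Poisson process of rate $\Lambda>0$, and $\rho=\Lambda/N$.

A coalition with $k$ servers and arrival rate $a$ has the Erlang-B blocking probability $B$, given by (see [8])

$$\frac1B=1+k\int_0^\infty(1+z)^{k-1}e^{-az}\,dz=a\int_0^\infty(1+z)^ke^{-az}\,dz.\tag{1}$$

We use (1) for all real $k\ge1$. Since $B$ increases from 0 to 1 with $a$, there is an inverse $a(k,B)$. Define

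$$u=\frac ak,\qquad I=k-(1-B)a,\qquad \theta=\frac Ik,\qquad \eta=-\ln(1-\theta),\qquad G=\frac{1-B}{B}.\tag{2}$$

Thus $u(k,B)$ is the traffic per server, $I(k,B)$ is the mean number of idle servers, and $\theta(k,B)$ is the idle fraction. Note that $u=e^{-\eta}/(1-B)$.

**Lemma 1.** *For real $k\ge1$, the following hold.*

*i) With $k$ fixed and $t=\ln a$, we have $\partial_t\ln B=I$ and $0<-\partial_tI\le\min\{k,\,I^2/(1-B)\}$.*

*ii) $0<I<k$, and $1-\frac{1-B}{kB^2}\le I/G<1$.*

*iii) With $B$ fixed, $I$ and $k\eta$ are nondecreasing in $k$, and $\sqrt k\,\eta$ is nonincreasing. In particular, $u$ is strictly increasing and $\theta$ is strictly decreasing in $k$.*

*iv) $I(s,B)\le9(s/r)^{1/4}I(r,B)$ whenever $1\le s\le r\le B^{-2}$.*

**Proof:** See Appendix A. ∎

The first identity in i) and the monotonicity of $u$ are classical [8], [1].

### B. User behavior: Wardrop equilibrium

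As in [3], customers equalize blocking across the coalitions of a partition $\mathcal P$. The common blocking probability $B_{\mathcal P}$ is the unique solution of

$$\sum_{C\in\mathcal P}a(N_C,B_{\mathcal P})=\Lambda,\tag{3}$$

and the payoff of $C$ is $a(N_C,B_{\mathcal P})$.

By Lemma 1.iii), $a(\cdot,B)$ is strictly superadditive. Hence *refining a partition raises its blocking probability*. When one coalition splits, all other coalitions gain, and its pieces together cannot gain.

### C. Coalition formation game: Preliminaries

We use the proportional allocation of [3]. Provider $j\in C$ receives $N_j\,u(N_C,B_{\mathcal P})$, so all members of $C$ want to maximize its traffic per server.

A *history* $h$ is a list of disjoint coalitions that have already formed and can no longer change. The other providers are *active*. At each history with active providers, a *formation rule* names an active *leader* and a set of active providers, containing the leader, that forms next. Let $\mathcal P(h)$ be the partition reached by following the rule from $h$.

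The rule is **farsighted** if, at every such history, its chosen coalition maximizes

$$u\big(N_S,\,B_{\mathcal P(h,S)}\big)\tag{4}$$

over all sets $S$ of active providers that contain the leader.

Farsighted rules exist by backward induction, for any choice of leaders and any tie-breaking. For identical providers, this is Bloch's game of choosing coalition sizes [5]. With ties broken towards larger coalitions, it is the algorithm of [6].

## III. Farsighted Configurations

Fix a farsighted rule. Starting from the empty history, it produces $m$ coalitions, which we call *firms*. Let them have $k_1,\dots,k_m$ servers in order of formation, and let $B$ be their common blocking probability. Define

$$W=\min\Big\{n,\frac1{(1-\rho)^+}\Big\},\qquad J=\frac{\sum_{i=1}^mI(k_i,B)}{I(N,B)},\tag{5}$$

with $1/0=\infty$. The ratio $J$ compares the idle capacity of the market with that of a fully pooled system offering the same blocking probability.

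We assume that the providers have comparable sizes.

**A.1)** $N_1\le\sqrt n\,N_n$.

**Theorem 1.** *There is an absolute constant $c$ such that the following hold for every system satisfying A.1, every $\Lambda>0$, and every farsighted rule.*

*i) The number of firms satisfies*
$$\big|\,m-\log_2\ln(2W)\,\big|\le c.$$

*ii) We have $\ln(2N/k_i)\ge2^i/c$ for all $i\le m$, and $\ln(2N/k_i)\le c\,2^i$ for all $i\le m-c$.*

*iii) We have $\big|J-\log_2\ln(2+\min\{n,NB^2\})\big|\le c$. If $\rho\le1$, then $J\le c$.*

**Proof:** See Appendix B. ∎

Thus a duopoly is possible only when $W$ is below an absolute constant. At a fixed load $\rho<1$, the number of firms stays bounded as $n$ grows. If $\rho\ge1-n^{-\varepsilon}$ for a fixed $\varepsilon>0$, it is $\log_2\ln n+O_\varepsilon(1)$.

Part iii) shows a change at critical load. For $\rho\le1$, fragmentation inflates idle capacity by a bounded factor, even when the number of firms diverges. For fixed $\rho>1$ we have $B>1-1/\rho$, so the factor is $\log_2\ln n+O_\rho(1)$.

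The following heuristic explains the double logarithm. A leader facing $r$ active servers who excludes $s$ of them loses about $s\theta(r)/r$ in log payoff through reduced scale. The excluded group adds about $I(s)$ idle servers to the market. This raises $\ln B$ by about $\theta(N)I(s)$, and the leader's log payoff by about $\theta(N)I(s)/I(r)$. The two effects balance when

$$\frac{\theta(s)}{\theta(N)}\approx\Big(\frac{\theta(r)}{\theta(N)}\Big)^2.$$

So the relative idle fraction squares at each step, until it reaches a power of $W$. The proof must also control the responses to a deviation, which depend discontinuously on the history. It does so through chains of deviations, without computing the rule. The resulting constant $c$ is large, and we have not optimized it.

## IV. Dynamic Coalition Formation Game

A farsighted rule lets the leader choose its partners and fixes the sharing of revenue. For identical providers, both features can be derived from bargaining. We use the protocol of [6], with random first proposers.

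**Dynamics:** At each new history, a proposer is drawn uniformly from the active providers. It proposes a coalition of active providers containing itself, together with nonnegative shares of that coalition's eventual payoff. The other members respond in turn. If all accept, the coalition forms. Otherwise one period elapses, and the first rejector becomes the proposer.

Payoffs are received when the partition is complete, and are discounted by $\alpha\in(0,1)$ per elapsed period. They are zero if bargaining never ends.

A subgame perfect equilibrium is *stationary* if actions depend only on the coalitions already formed and the proposal on the table. It is *symmetric* if, at each history, all active providers have the same expected payoff $x$ as proposer, and the same expected payoff $z$ whenever someone else proposes.

**Theorem 2.** *Fix a system of identical providers and $\Lambda>0$. For all $\alpha$ sufficiently close to 1, a symmetric stationary equilibrium exists. Every such equilibrium has no delay, and produces the coalition sizes of the farsighted rule that breaks ties towards larger coalitions.*

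**Proof:** See Appendix C. ∎

Ray and Vohra [6] proved this characterization for equilibria in which acceptable offers are made with positive probability at every stage. In general games, providers may prefer to wait. Here the constant sum structure removes that possibility in symmetric equilibria. Theorem 1 therefore describes the bargaining outcome as well.

## V. Heavy and Light Traffic

In this section all providers are identical.

### A. Heavy traffic

Set $g_1=1$ and $t_0=0$, and define

$$g_{j+1}=\min\{g\in\mathbb N:\ g(g+g_j)>ng_j\},\qquad t_j=g_1+\dots+g_j.\tag{6}$$

Call $n$ *tie-free* if $g(g+g_j)=ng_j$ has no positive integer solution $g$ for any $j\geq1$ with $t_j<n$.

**Theorem 3.** *Fix a system of $n$ identical providers, with $n$ tie-free. For all sufficiently large $\Lambda$, every farsighted rule produces $m=\max\{j:t_j\le n\}$ firms, consisting of $n-t_{m-1},\,g_{m-1},\dots,g_1$ providers. Every odd prime is tie-free.*

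**Proof:** See Appendix C. ∎

The description by integer thresholds is in the spirit of the solution of the public goods game in [7].

### B. Light traffic

**Theorem 4.** *There is an absolute constant $\rho_0>0$ such that, for any $n\ge3$ identical providers and any $\rho\le\rho_0$, every farsighted rule produces exactly two firms.*

**Proof:** See Appendix C. ∎

The threshold depends neither on the number of providers nor on the number of servers each one owns.

## VI. Numerical Computations

The table evaluates (6) for several tie-free values of $n$.

| $n$ | Providers per firm in heavy traffic | $m$ |
|---|---|---|
| 7 | 6, 1 | 2 |
| 8 | 4, 3, 1 | 3 |
| 29 | 13, 10, 5, 1 | 4 |
| 101 | 62, 28, 10, 1 | 4 |
| 1009 | 477, 334, 165, 32, 1 | 5 |

Consider eight single-server providers. By the proof of Theorem 3, a firm of size $k$ in a market of $m$ firms earns $\rho+m/8-1/k+o(1)$ per server. The best duopoly for the first leader is $(7,1)$, with a premium of $3/28$ over $\rho$.

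If that leader instead forms a coalition of four, the second leader prefers a coalition of three (premium $1/24$) to one of four (premium 0). The first leader then obtains $1/8>3/28$.

## VII. Conclusions

With binding agreements, foresight and proportional sharing, comparable Erlang-B providers form a cascade of rapidly shrinking firms. Its length is governed by the single parameter $W$. For identical providers, duopoly is the exact outcome at low loads, and it fails in large, highly utilized markets.

Commitment matters here: by [3], any outcome with three or more firms would be blocked by a merger if agreements could be reopened. Farsighted renegotiation, and bargaining with transfers among unequal providers, remain open.

## Appendix A: Estimates for the Erlang Function

**Proof of Lemma 1:** Let $Z$ have density $(k/G)(1+z)^{k-1}e^{-az}$ on $[0,\infty)$. By (1), $1+\mathbb EZ=k/((1-B)a)$. Hence $0<I<k$ and

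$$w:=\mathbb EZ=e^\eta-1=\frac I{k-I}.$$

*Parts i) and ii).* Differentiating (1) gives $\partial_t\ln G=-aw$, so $\partial_t\ln B=(1-B)aw=I$. It follows that $-\partial_tI=(k-I)(1-I/G)$. Comparing $\partial_tw=-a\operatorname{Var}Z$ with $\partial_tw=k\,\partial_tI/(k-I)^2$ gives

$$\kappa:=\frac{\operatorname{Var}Z}{w^2}=\frac{(1-B)\,k\,(1-I/G)}{I^2}.\tag{7}$$

The density of $Z$ is log-concave, so $\mathbb P(Z>y+z)\le\mathbb P(Z>y)\mathbb P(Z>z)$. Integrating over $y,z\ge0$ gives $\mathbb EZ^2\le2w^2$. Thus $0<\kappa\le1$, that is,

$$0<1-I/G\le \frac{I^2}{(1-B)k}.$$

This proves i). Substituting $I<G$ on the right proves ii).

*Part iii).* The substitution $1+z=e^{y/k}$ gives

$$G=\int_0^\infty\exp\big(y-uk(e^{y/k}-1)\big)\,dy.$$

Put $f(z)=(1+z)\ln(1+z)-z$. Regarding $G$ as a function of $(k,u)$, we get $k\,\partial_k\ln G=a\,\mathbb Ef(Z)$ and $u\,\partial_u\ln G=-aw$. So, at fixed $B$,

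$$-k\,\partial_k\eta=k\,\partial_k\ln u=\frac{\mathbb Ef(Z)}w=\int_0^\infty\ln(1+z)\frac{\mathbb P(Z>z)}w\,dz.$$

The probability density $\mathbb P(Z>z)/w$ has mean $w(1+\kappa)/2$. Jensen's inequality, applied to the convex $f$ and then to the concave logarithm, gives

$$\frac\eta2\le\frac\eta{1-e^{-\eta}}-1=\frac{f(w)}w\le-k\,\partial_k\eta\le\ln\Big(1+\frac{w(1+\kappa)}2\Big)\le\eta.$$

This proves the claims about $\eta$. Also,

$$k\,\partial_k\ln I=1+\frac{k\,\partial_k\eta}w\ge\frac{1-\kappa}2\ge0.\tag{8}$$

*Part iv).* Suppose $k\ge8$ and $I^2<2k$. Then $a\ge k-I>k-\sqrt{2k}\ge k/2$, and

$$G=k\int_0^\infty e^{ky-a(e^y-1)}dy\le k\int_{-\infty}^\infty e^{\sqrt{2k}\,y-ky^2/4}dy=2e^2\sqrt{\pi k}.$$

Hence $1/B\le27\sqrt k$. Therefore, for $8\le k<B^{-2}/729$, we must have $\kappa\le k/I^2\le1/2$, and the left side of (8) is at least $1/4$. Integrating (8) and using $(8\cdot729)^{1/4}<9$ proves iv). ∎

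We record three consequences. Fix $B$ and suppress it from the notation. Note that $\theta\le\eta$, and that $\eta\le2\theta$ when $\theta\le1/2$. For $1\le s\le r$, part iii) therefore gives

$$\frac{\theta(s)}{\theta(r)}\le\frac rs,\qquad\text{and}\qquad\frac{\theta(s)}{\theta(r)}\ge\frac12\sqrt{\frac rs}\quad\text{if }\theta(s)\le\frac12.\tag{9}$$

Next, if $1\le s_j\le2^{-j}r$ for $j=0,1,\dots,L$, then

$$\sum_jI(s_j)\le\big(58+\log_2^+(rB^2)\big)I(r).\tag{10}$$

Indeed, at most $1+\log_2^+(rB^2)$ indices have $2^{-j}r>B^{-2}$, and each contributes at most $I(r)$. By part iv), the others contribute at most $9I(r)/(1-2^{-1/4})<57I(r)$.

Finally, consider any partition with blocking probability $B$. Put $x=1/(1-B)$, $\nu(k,B)=I(k,B)/G$ and $M=\sum_C\nu(N_C,B)$. Then (2) and (3) give

$$M=NB(x-\rho),\qquad u(k,B)=x-\frac{\nu(k,B)}{kB}.\tag{11}$$

## Appendix B: Proof of Theorem 1

Throughout, $B$ is the blocking probability of the outcome, and $a,u,I,\theta,\eta$ are evaluated at $B$ unless another argument is shown. The symbols $O(1)$ and $\asymp$ hide absolute constants. Put

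$$r_i=\sum_{j\ge i}k_j,\qquad V_i=\sum_{j\ge i}I(k_j),\qquad\bar\theta_i=\frac{V_i}{r_i},\qquad\theta_0=\theta(N),\qquad\xi_i=\frac{\theta(r_i)}{\theta_0},$$

with $r_{m+1}=V_{m+1}=0$. Then $\bar\theta_1=1-(1-B)\rho$ and $1=\xi_1<\xi_2<\cdots$. Assumption A.1 gives $\sqrt n\le N/N_1\le n$ and $N/N_n\le n^{3/2}$.

We use two kinds of deviation. A leader can *take all* the active providers. Also, if $r$ servers are active and $N_1\le\tau\le r/4$, the leader can *leave between $\tau$ and $2\tau$ servers*, by excluding other providers one at a time until their total reaches $\tau$.

### Step 1: The option of taking all

For $i<m$, define $\hat B_i<B$ by $u(r_i,\hat B_i)=u(k_i)$, and put $\delta_i=\ln(B/\hat B_i)$.

Taking all is not profitable at stage $i$. So the partition $(k_1,\dots,k_{i-1},r_i)$ has blocking probability at most $\hat B_i$, and its total traffic at level $\hat B_i$ is at least $\Lambda$. That is,

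$$\sum_{j<i}\big[a(k_j)-a(k_j,\hat B_i)\big]\le r_iu(k_i)-\sum_{j\ge i}a(k_j)=\frac{V_i-r_i\theta(k_i)}{1-B}\le\frac{V_{i+1}}{1-B}.\tag{12}$$

The left side is nonnegative, so $\theta(k_i)\le\bar\theta_i$. Since $\bar\theta_i$ is a weighted average of $\theta(k_i)$ and $\bar\theta_{i+1}$, and $\theta(k_m)=\bar\theta_m$,

$$\theta(k_j)\le\bar\theta_j\le\bar\theta_i\qquad(j\le i\le m).\tag{13}$$

Between the levels $\hat B_i$ and $B$, the quantity $\ln a(r_i,\cdot)$ rises by $\eta(k_i)-\eta(r_i)$. Lemma 1.i) and iii) give

$$\delta_i\ge I(r_i)\big(\eta(k_i)-\eta(r_i)\big)\ge I(r_i)\eta(r_i)\big(\sqrt{r_i/k_i}-1\big)\ge\tfrac12\,\theta(r_i)\,\eta(r_i)\,r_{i+1}.\tag{14}$$

Since $I\le k$, Lemma 1.i) also gives $a(k_j,\hat B_i)\le a(k_j)e^{-\delta_i/k_j}$. The first inequality in (12) then yields

$$\sum_{j<i}k_ju(k_j)\big(1-e^{-\delta_i/k_j}\big)\le r_{i+1}u(k_i).\tag{15}$$

**Lemma 2.** *If $\rho<1$, then $m\le2+32/(1-\rho)^2$.*

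**Proof:** Assume $m\ge3$, and write $k=k_{m-1}$, $s=k_m$, $r=k+s$. By (13), $k_j\ge s$ for all $j$. Also by (13), for $j<m-1$ the value $u(k_j)$ is at least the traffic per server of the last two firms together, hence at least $u(k)/2$.

Further, $1-\rho\le\bar\theta_1\le\bar\theta_{m-1}\le2\theta(r)$. So (14) gives $\delta_{m-1}/s\ge(1-\rho)^2/8$. The function $y(1-e^{-\delta/y})$ increases in $y$. Hence each of the $m-2$ terms in (15), with $i=m-1$, is at least

$$\tfrac12\,s\,u(k)\big(1-e^{-(1-\rho)^2/8}\big)\ge s\,u(k)(1-\rho)^2/32.$$

Their sum is at most $s\,u(k)$. ∎

Let $W_0$ be a large absolute constant, fixed below. If $W\le W_0$, then $m=O(1)$, by $m\le n$ or by Lemma 2. Also $0<J\le m$. Moreover $\min\{n,NB^2\}=O(1)$, because (11) gives $NB^2\le M\le m$ when $\rho<1$. The theorem then holds with a large enough $c$.

*From now on $W>W_0$.* In particular, $\rho\ge1/2$.

### Step 2: The late firms shrink quickly

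Put $Q=\max\{2,NB^2\}$. Since $u(N)\ge\rho$, we have $\theta_0\le(1-\rho)^++B$. Lemma 1.ii) gives $\theta_0\le1/(NB)$. Use the first bound if $B\le N^{-1/2}$ and the second otherwise. Together with the definition of $Q$, these bounds give

$$\theta_0\le2/\sqrt W,\qquad Q\theta_0\le2.\tag{16}$$

**Lemma 3.** *If $i<m$, $r_i\le N/2$ and $V_{i+1}\le QI(N)/48$, then $\bar\theta_{i+1}\ge\theta(r_i)^2/(48\theta_0)$.*

**Proof:** Let $\sigma=\ln a(N)-\ln a(N,\hat B_i)$. Since $I$ is nondecreasing in $k$ at every blocking level, Lemma 1.i) gives $a(k_j,\hat B_i)\le e^{-\sigma}a(k_j)$ for all $j$.

From $\rho\ge u(1)=B/(1-B)$ we get $1-\bar\theta_1\ge\rho/(1+\rho)\ge1/3$. Then (13) gives

$$(1-B)\sum_{j<i}a(k_j)=N-r_i-(V_1-V_i)\ge(N-r_i)(1-\bar\theta_1)\ge N/6.$$

By (12) and (16), $1-e^{-\sigma}\le6V_{i+1}/N\le1/4$. Hence

$$\sigma\le12V_{i+1}/N\le Q\theta_0/4.$$

We claim that $I(N,\hat B_i)\le2I(N)$. If $Q=2$, Lemma 1.i) gives $I(N,\hat B_i)\le I(N)+N\sigma\le2I(N)$. If $Q=NB^2$, it gives

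$$\frac1{I(N)}-\frac1{I(N,\hat B_i)}\le\frac\sigma{1-B}\le\frac{B^2I(N)}{4(1-B)}\le\frac1{4I(N)},$$

using $I(N)<G$. This proves the claim.

Therefore $\delta_i\le2\sigma I(N)\le24\theta_0V_{i+1}$. Comparing with (14) completes the proof. ∎

Put $T=AQ^{1/8}$, where the absolute constant $A$ is so large that, for all $Q\ge2$,

$$58+\log_2Q\le\frac{\sqrt T}{48},\qquad9\Big(\frac QA\Big)^{1/4}(58+\log_2Q)\le\frac Q{48}.\tag{17}$$

By (16), $T^{3/2}\theta_0\le A^{3/2}\sqrt{2\theta_0}$. We take $W_0$ large enough that this is at most $1/2$.

Let $p\ge1$ be the last index with $\xi_p\le T$. Call the firms $i\le p$ *early* and the others *late*.

We show by backward induction that, for $p<i<m$,

$$\xi_{i+1}\ge\xi_i^2/\sqrt T\ge2\xi_i,\qquad r_{i+1}\le r_i/2.\tag{18}$$

Assume this for all larger indices. Then (10) gives $V_{i+1}\le(58+\log_2Q)I(r_{i+1})$. By (9), $r_i\le N/T\le N/A$.

Next, $I(r_{i+1})\le9(Q/A)^{1/4}I(N)$. This follows from Lemma 1.iv) if $r_{i+1}\le N/Q$, since $N/Q\le B^{-2}$. Otherwise $Q>A$, and it is immediate.

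By (17), Lemma 3 applies and gives

$$\frac{\sqrt T\,\theta(r_{i+1})}{48}\ge\bar\theta_{i+1}\ge\frac{\theta(r_i)^2}{48\theta_0}.$$

This is the first part of (18), and the second follows from (9).

By (18), $\ln(\xi_i/\sqrt T)$ at least doubles at each late step. Together with (10) and (17), this gives

$$\ln\xi_i\ge2^{i-p-2}\ln T,\qquad V_i\le\frac{\sqrt T}{48}I(r_i)\qquad(p<i\le m).\tag{19}$$

Since $V_p\le I(r_p)+V_{p+1}$, we have $\bar\theta_i\le\sqrt T\,\theta(r_i)$ for all $i\ge p$. Now (13) and (9) give a first bound on the early firms:

$$\bar\theta_1\le\bar\theta_p\le T^{3/2}\theta_0\le\tfrac12,\qquad\frac N{k_j}\le4T^3\ \ (j\le p),\qquad p\le4T^3.\tag{20}$$

### Step 3: The early firms

Let $Q_0\ge16$ be an absolute constant such that $32T^6\le Q$ whenever $Q>Q_0$.

**Lemma 4.** *We have $2^p\asymp\ln\min\{Q,n\}$ and $J=p+O(1)$. For $i\le p$, we have $\ln(2N/k_i)\asymp2^i$. If $Q>Q_0$, then $\rho>1$.*

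**Proof:** If $Q\le Q_0$, the claims follow from (20) and $J=\bar\theta_1/\theta_0$. Assume $Q=NB^2>Q_0$.

*a) A bound valid for all partitions.* For the outcome, (20) gives $M=V_1/G\le T^{3/2}\le Q/4$. So $x-\rho\le B/4$ by (11). As $x\ge1+B$, we get $\rho>1$.

By (11), every partition has a blocking probability

$$B'>1-1/\rho\ge B-(x-\rho)\ge3B/4.$$

Put $K=2N/Q$. Then, for every partition,

$$B'^{-2}\le K,\qquad1-K/k\le\nu(k,B')\le1\quad(k\ge1).\tag{21}$$

For two partitions with $B_1\ge B_2$, (11) gives $M_1-M_2=N(x_1-x_2)\big(1-\rho/(x_1x_2)\big)$. Since $x_1\ge x_2>\rho>1$,

$$NB_1(x_1-x_2)\le M_1-M_2\le2NB_1(x_1-x_2).\tag{22}$$

*b) One deviation, at an arbitrary history.* Suppose the rule picks $k$ servers and leads to values $B_1,x_1,M_1$. Suppose a deviation picks $k'\ge K$ servers and leads to $B_2,x_2,M_2$. Write $\nu_1=\nu(k,B_1)$ and $d=N(\nu_1/k-1/k')$. We claim that

$$M_1-M_2\ge\min\{2d,\,d/2\}.\tag{23}$$

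By (4) and (11), $x_1-\nu_1/(kB_1)\ge x_2-1/(k'B_2)$.

If $B_2\ge B_1$, this gives $B_2(x_2-x_1)\le-d/N$. Then $M_2-M_1\le-2d$, by (22) with the indices exchanged.

If $B_2<B_1$, it gives

$$B_1(x_1-x_2)\ge\frac dN-\frac{B_1-B_2}{k'B_2}\ge\frac dN-B_1(x_1-x_2),$$

because $B_1-B_2\le x_1-x_2$ and $k'B_1B_2\ge1$. Then $M_1-M_2\ge d/2$ by (22). This proves (23).

In particular, suppose $r$ servers are active and the deviation leaves $s\in[K,r/2]$. Then $\nu_1/k\ge\nu(r,B_1)/r\ge1/r-K/r^2$, and $1/k'\le1/r+2s/r^2$. So $d\ge-3Ns/r^2$, and

$$M_1\ge M_2-6Ns/r^2.\tag{24}$$

*c) A chain of deviations.* Write $M(h)$ for the value of $M$ at $\mathcal P(h)$. Put

$$\Omega=\frac N{\max\{K,N_1\}}\ge8,\qquad\ell_i=\ln\frac{8N}{r_i},\qquad\Phi_i=\log_2\frac{\ln\Omega}{\ell_i}.$$

Fix $i\le p$. Let $h_0$ consist of the first $i-1$ firms, and let $s_0=r_i$. Given a history $h_t$ with $s_t$ active servers, put $\tau_t=s_t^2/(2^{t+2}N)$.

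If $\tau_t<N/\Omega$, stop and set $L=t$. Otherwise $\max\{K,N_1\}\le\tau_t\le s_t/4$. In that case let $h_{t+1}$ arise when the leader at $h_t$ leaves $s_{t+1}\in[\tau_t,2\tau_t]$ servers.

The quantity $2^{t+3}N/s_t$ at most squares at each step. Hence $\Omega<N/\tau_L\le(8N/r_i)^{2^{L+1}}$, that is, $L>\Phi_i-1$.

The partition $\mathcal P(h_L)$ contains the first $i-1$ firms, and $L$ further coalitions of sizes $s_{t-1}-s_t\ge s_t$. By (20), $\sum_{j\le p}K/k_j\le32T^6/Q\le1$. Also $\sum_{t=1}^LK/s_t\le2$. So (21) gives $M(h_L)\ge i+L-4$.

By (24), $M(h_t)\ge M(h_{t+1})-6\cdot2^{-t-1}$. Therefore

$$M(h_t)\ge i+\Phi_i-11\qquad(0\le t\le L).\tag{25}$$

On the other hand, if $m\ge p+5$, then (19) gives $\xi_{p+5}\ge T^8\ge Q$. So $r_{p+5}\le B^{-2}$ by (9), and $V_{p+5}\le58G$ by (10). In all cases,

$$M=M(h_0)\le p+62.$$

Define $D_i=p-i-\Phi_i+74$. The last two displays show that $D_i\ge1$.

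*d) The numbers $D_i$ are bounded.* At stage $i\le p$, consider the deviation to $h_1$ if $L\ge1$, and the deviation of taking all if $L=0$. It leaves $s\le r_i^2/(2N)$ servers and has $k'\ge K$.

In both cases $M_2\ge i+\Phi_i-11$. For $L\ge1$ this is (25). For $L=0$ it follows from $\Phi_i<1$ and $M_2\ge i-2$. Thus $M_1-M_2\le D_i-1$, and (23) gives $d\le2D_i-2$.

By (21) and (20),

$$d\ge\frac N{k_i}-\frac{NK}{k_i^2}-\frac N{r_i}-\frac{2Ns}{r_i^2}\ge\frac N{k_i}-\frac N{r_i}-2.$$

Consequently

$$\frac{Nr_{i+1}}{r_i^2}\le\frac N{k_i}-\frac N{r_i}\le2D_i.\tag{26}$$

For $i<p$, this gives $\ell_{i+1}\ge2\ell_i-\ln(16D_i)$. By definition,

$$D_i-D_j=\log_2\big(2^{j-i}\ell_i/\ell_j\big),\tag{27}$$

so $D_i\le D_{i+1}+1$. Moreover $N/r_p\le\min\{4T^3,n^{3/2}\}\le\Omega^3$. Hence $\ell_p\le4\ln\Omega$ and $D_p\le76$.

We claim that $D_i\le77$ whenever $i\le p$ and $\ell_i\ge16$. Assume this for all larger indices. Then $D_j\le78$ for $i\le j\le p$, so $\ell_{j+1}\ge2\ell_j-8$ for $i\le j<p$. It follows that

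$$\ell_p\ge2^{p-i}(\ell_i-8)\ge2^{p-i}\ell_i/2.$$

Now (27) gives $D_i\le D_p+1\le77$, proving the claim.

Let $p_0\ge1$ be the number of indices $i\le p$ with $\ell_i<16$. For these indices, $D_i\le78+p_0-i$. By (26),

$$1\ge\sum_{i\le p_0}\frac{k_i}N\ge\sum_{t=0}^{p_0-1}\frac1{e^{16}+156+2t}.$$

The harmonic series diverges, so $p_0=O(1)$. Hence $1\le D_i\le O(1)$ for all $i\le p$.

*e) Conclusion.* The bounds on $D_1$ give $2^p\asymp\ln\Omega\asymp\ln\min\{Q,n\}$. By (27), $\ell_i\asymp2^i$. Then (26) gives $\ln(2N/k_i)\asymp2^i$.

Part c) with $i=1$ now gives $M=p+O(1)$. Finally $J=M/\nu(N,B)=M+O(1)$, since $1-1/Q\le\nu(N,B)\le1$ and $M\le Q/4$. ∎

### Step 4: The cascade does not stop early

Put $\Xi=\min\{\theta(N_1),1/2\}/\theta_0$. If $\theta(N_1)\le1/2$, use (9) and A.1; otherwise use (16). In both cases,

$$\Xi\ge W^{1/4}/4.\tag{28}$$

**Lemma 5.** *If $p\le i\le m$ and $T^{12}\xi_i^2\le\Xi$, then $i<m$ and $\xi_{i+1}\le T^{12}\xi_i^2$.*

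**Proof:** Write $r=r_i$. Choose a real $\tau\ge N_1$ with $\theta(\tau)=2T^9\xi_i^2\theta_0$. By (9), $\tau\le r/4$, so the leader can leave $s\in[\tau,2\tau]$ servers. Again by (9),

$$T^9\xi_i^2\theta_0\le\theta(s)\le2T^9\xi_i^2\theta_0\le\tfrac12,\qquad s\le N/T^8\le B^{-2}.\tag{29}$$

We claim that $V_{i+1}\ge I(s)/4$. Suppose not, and let $\mathcal P'$ be the partition with sizes $(k_1,\dots,k_{i-1},r-s,s)$. At level $B$, its total traffic is $\Lambda-\Delta/(1-B)$, where

$$\Delta=I(r-s)+I(s)-I(k_i)-V_{i+1}\ge I(s)-s\theta(r)-V_{i+1}\ge I(s)/2.$$

Here we used $I(r-s)\ge(r-s)\theta(r)$, $I(k_i)\le I(r)$ and $\theta(r)\le\theta(s)/4$.

Put $\epsilon=4s\theta(r)^2$. We show that $B_{\mathcal P'}>Be^\epsilon$. By (29),

$$\epsilon\le4I(s)\theta_0/T^9\le4N\theta_0^2/T^9.$$

Every size $k$ in $\mathcal P'$ has $\theta(k)\le\theta(s)\le1/2$. For $k=k_j$, this is because $\theta(k_j)\le\bar\theta_i\le\sqrt T\theta(r)$. Hence $k\theta(k)^2\ge N\theta_0^2/4$ by (9), and

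$$\sigma_k:=2\epsilon/I(k)\le\theta(k)/2.$$

By Lemma 1.i), raising $\ln a$ by $\sigma_k$ keeps the mean number of idle servers at least $I(k)/2$. It therefore raises $\ln B$ by at least $\epsilon$. So $Be^\epsilon<1$, and

$$(1-B)\big[a(k,Be^\epsilon)-a(k)\big]\le k(e^{\sigma_k}-1)\le4\epsilon/\theta(k).$$

Each size in $\mathcal P'$ has $1/\theta(k)\le1/\theta_0$. For the late firms among them, (18) gives $\sum1/\theta(k_j)\le\sum1/(\xi_j\theta_0)\le1/\theta_0$. Summing the last display over $\mathcal P'$ thus gives at most

$$4\epsilon(p+3)/\theta_0\le112\,I(s)/T^6<\Delta.$$

The total traffic of $\mathcal P'$ at level $Be^\epsilon$ is therefore below $\Lambda$, so $B_{\mathcal P'}>Be^\epsilon$.

The partition that actually follows the deviation refines $\mathcal P'$. So the leader obtains more than $u(r-s,Be^\epsilon)$ per server. By Lemma 1.iii),

$$\eta(r-s)-\eta(r)\le\frac{\eta(r)\,s}{r-s}\le\frac\epsilon{I(r)}.$$

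By Lemma 1.i), it follows that

$$\ln u(r-s,Be^\epsilon)\ge\ln u(r-s)+\frac\epsilon{I(r)}\ge\ln u(r)\ge\ln u(k_i).$$

The deviation is strictly profitable, contradicting (4). This proves the claim.

In particular $i<m$, and (19) gives $I(r_{i+1})\ge12I(s)/\sqrt T$. Since $s\le B^{-2}$, Lemma 1.iv) forces $r_{i+1}\ge s/T^2$. Then (9) and (29) give $\xi_{i+1}\le2T^{11}\xi_i^2\le T^{12}\xi_i^2$. ∎

### Step 5: Completing the proof

Since $\xi_p\le T$, induction with Lemma 5 shows that, for integers $t\ge0$,

$$T^{13\cdot2^t}\le\Xi\quad\Longrightarrow\quad m\ge p+t\ \text{ and }\ T^{12}\xi_{p+t}\le T^{13\cdot2^t}.\tag{30}$$

Hence $\ln\Xi<13\cdot2^{m-p+1}\ln T$.

For the reverse bound, note that $\xi_m\le N/N_n\le n^{3/2}$. If $\rho<1$, then (20) also gives $\xi_m\le1/\theta_0\le T^{3/2}/(1-\rho)$. So $\xi_m\le(TW)^{3/2}$. If $m>p$, then (19) gives $2^{m-p-2}\ln T\le\frac32\ln(TW)$.

Using (28) and $\ln T\asymp\ln Q$, we obtain $2^{m-p}\asymp1+\ln W/\ln Q$. By Lemma 4,

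$$2^m\asymp\ln\min\{Q,n\}\cdot\Big(1+\frac{\ln W}{\ln Q}\Big).$$

If $Q\le Q_0$, the right side is $\asymp\ln W$. If $Q>Q_0$, then $\rho>1$ and $W=n$, and it is again $\asymp\ln W$. This proves part i).

Lemma 4 proves part ii) for the early firms. If there are late firms, then $T<\xi_m\le n^{3/2}$, so $2^p\asymp\ln T$. For $i>p$, (9) and (19) then give

$$\ln(N/k_i)\ge\ln\xi_i\ge2^{i-p-2}\ln T\asymp2^i.$$

Now let $p<i\le m-c$, with $c$ large. By part i) and (28), the hypothesis of (30) holds for $t=i-p$. So $\ln\xi_i=O(2^i)$ and $\theta(r_i)\le1/2$. By (18) and (9), $N/k_i\le2N/r_i\le8\xi_i^2$. This proves part ii).

Part iii) follows from Lemma 4, since $\rho\le1$ forces $Q\le Q_0$. ∎

## Appendix C: Rest of the Proofs

**Proof of Theorem 2:** We use induction on the number $q$ of active providers; the case $q=1$ is trivial. By the induction hypothesis, a coalition of $j$ providers that forms now receives a determined payoff $v_j>0$ without further delay.

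Consider a symmetric stationary equilibrium. A rejector obtains $\alpha x$. By backward induction over the responders, any proposal giving each of them more than $\alpha x$ is accepted. Hence

$$x\ge v_j-(j-1)\alpha x\qquad(1\le j\le q),\tag{31}$$

and in particular $x>0$.

By Section II-B, the active providers together can never obtain more than $v_q$. So

$$x+(q-1)z\le v_q\le x+(q-1)\alpha x,\tag{32}$$

and $z\le\alpha x$. A rejected proposal therefore gives its proposer $\alpha z<x$.

A proposal accepted with positive probability gives each responder at least $\alpha x$, since otherwise that responder strictly prefers to reject. By (31), it gives the proposer at most $x$ when accepted.

It follows that equilibrium proposals are accepted with probability one and attain equality in (31). Their size maximizes

$$\frac{v_j}{1+(j-1)\alpha}=\frac{v_j/j}{\alpha+(1-\alpha)/j}.\tag{33}$$

As observed in [6], for $\alpha$ near 1 the unique maximizer $j^*$ is the largest maximizer of $v_j/j$. There are finitely many histories, so one threshold on $\alpha$ serves for all of them.

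For existence, let $x$ be the maximum of (33). Each proposer chooses $j^*-1$ partners uniformly at random and offers each $\alpha x$. A responder accepts exactly when it and all later responders are offered at least $\alpha x$.

This profile is symmetric and satisfies (31) and (32), so $z\le\alpha x$. No proposal yields more than $x$. A responder who expects a later rejection weakly prefers to reject first, as $\alpha x\ge\alpha z$. Any other responder simply compares its offer with $\alpha x$. Thus no one-step deviation is profitable, which suffices under discounting. ∎

**Proof of Theorem 3:** For any partition $\mathcal P$, we have $B_{\mathcal P}>1-1/\rho$, so $B_{\mathcal P}\to1$ as $\Lambda\to\infty$. By Lemma 1.ii), $\nu\to1$. For a coalition of $k$ providers, (11) gives

$$N_1\big(u(kN_1,B_{\mathcal P})-\rho\big)\longrightarrow\frac{|\mathcal P|}n-\frac1k.$$

Consider the game with these limiting payoffs. We show by induction on the number $r$ of active providers that, if $t_j\le r<t_{j+1}$, the leader's unique optimal size is $r-t_{j-1}$. Exactly $j$ further firms then form.

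By the induction hypothesis, leaving $s\in[t_i,t_{i+1})$ providers creates $i$ later firms. So only the choices $s=t_i<r$ can be optimal. Up to a constant, such a choice pays $f_i=i/n-1/(r-t_i)$. With $g=r-t_i$,

$$f_i-f_{i-1}=\frac1n-\frac{g_i}{g(g+g_i)}.$$

By (6), this is positive if $r\ge t_{i+1}$. As $n$ is tie-free, it is negative otherwise. So $i=j-1$ is the unique optimum. There are finitely many comparisons with the optimum, and all are strict, so they persist for large $\Lambda$.

Finally, let $n$ be an odd prime, and suppose $g^2=(n-g)g_j$ with $g\geq1$ and $g_j<n$. Then $g<n$, and $n-g$ divides $g^2$ while being coprime to $g$. So $n-g=1$ and $g_j=(n-1)^2\ge n$, a contradiction. ∎

**Proof of Theorem 4:** Suppose there is a sequence of instances with $\rho\to0$ and $m\ne2$. By Lemma 2, we may pass to a subsequence along which $m$ is constant, $k_j/N\to b_j$ for each $j$, and $n$ is constant or tends to infinity. Put $b=\max_jb_j$ and $y_j=\sum_{l\ge j}b_l$.

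*An observation.* Take any sequence of partitions with boundedly many parts, evaluated at their own blocking probabilities. Let $k^*$ be the largest size. Then $u(k^*)\le\Lambda/k^*=O(\rho)$, so $\eta(k^*)\to\infty$. If another size has $\limsup k/k^*<1$, then Lemma 1.iii) gives $\eta(k)-\eta(k^*)\to\infty$, and so $u(k)/\rho\to0$. In particular, a part exceeding all others by a factor bounded away from 1 receives $(1-o(1))\Lambda$.

*The first firm holds at least half the servers in the limit.* The first leader can form a strict majority, and any splitting of the rest only helps it. By the observation,

$$\liminf u(k_1)/\rho\ge\gamma,$$

where $\gamma=n/(\lfloor n/2\rfloor+1)$ if $n$ is constant. If $n\to\infty$, we may take $\gamma=2$, by using fixed capacity shares arbitrarily close to $1/2$. We always have $\gamma\ge4/3$, and $\gamma>3/2$ unless $n\in\{3,4,6\}$. Hence $b_1=b\le3/4$, and so $m\ge3$.

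Let $t\ge1$ be the number of indices with $y_j>b$. For $j\le t$, the option of taking all gives $\liminf u(k_j)/\rho\ge1/y_j$. So $b_j=b$, and firm $j$ has limiting market share at least $b/y_j\ge1/(t-j+2)$. Since $\frac12+\frac13+\frac14>1$, we have $t\le2$.

Suppose $t=2$. Then $1/3\le b<1/2$ and $\gamma b+1/2\le1$. This forces $n\in\{3,6\}$ and $b=1/3$. The firms then consist of $(1,1,1)$, $(2,2,2)$ or $(2,2,1,1)$ providers. The first two cases give $u(k_1)=\rho$, contradicting $\gamma>1$. The last violates the first inequality in (12) at $i=3$, whose left side is positive and whose right side is zero.

Hence $t=1$ and $y_2\le b_1$.

*The second leader takes all.* Eventually $k_2\le k_1$. Otherwise, along a subsequence, $b_1=b_2=1/2$ and $u(k_2)\ge u(k_1)$, so the first two firms would have total limiting share at least $\gamma>1$.

Put $s=r_3/k_1$, which tends to $s_\infty=y_3/b_1\in[0,1]$, and put $\omega=\delta_2/r_3$. Eventually $r_2\le2k_1$, so $\eta(r_2)\ge\eta(k_1)/2\to\infty$. By (14), $\omega\to\infty$. Inequality (15) with $i=2$ gives

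$$\frac{1-e^{-\omega s}}s\le\frac{u(k_2)}{u(k_1)}\le1.$$

The left side tends to $1/s_\infty\in[1,\infty]$, so $s_\infty=1$. But then $b_2=y_2-y_3=0$, and the observation gives $u(k_2)/u(k_1)\to0$. This contradicts the last display. ∎
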